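# Denominator-Free SOHS Decompositions of Trigonometric Polynomials: How Much Positivity Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms that decompose a positive trigonometric polynomial with Gaussian integer coefficients into Hermitian squares introduce denominators. We ask how large the minimum on the unit circle must be to guarantee a decomposition that uses only Gaussian integers.

Suppose that the degree is at most $d$ and that the maximum is at most $\kappa\ge2$ times the minimum. We prove that a minimum of order $d\log(\kappa\log d)$ guarantees a decomposition into Hermitian squares of Gaussian integer polynomials of degree at most $d$. This order is optimal for all large $d$ and all $2\le\kappa\le2^d$. For fixed $\kappa\ge2$ the threshold is therefore of order $d\log\log d$, and it remains so when squares of arbitrary degree are allowed. With no assumption on $\kappa$, the threshold for squares of degree at most $d$ lies between constant multiples of $d^2$ and $d^2\log d$.

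## 1 Introduction

Throughout, $\mathbb Z[i]$ is the ring of Gaussian integers and $\mathscr C$ is the unit circle. For a Laurent polynomial $p=\sum_kp_kz^k$ we put $p^\star=\sum_k\bar p_kz^{-k}$ and $|p|^2=pp^\star$. We write $\|p\|_\infty$ for the maximum modulus of $p$ on $\mathscr C$, and $\|p\|_2$ for the Euclidean norm of its coefficient vector. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Following Magron, Safey El Din, Schweighofer and Vu [12], let $\mathscr H[z]$ be the set of Laurent polynomials $f$ with $f^\star=f$. Let $\mathscr H(\mathbb Z)[z]$ consist of those with coefficients in $\mathbb Z[i]$. The degree of $f$ is its largest exponent, and $f_{\min}$, $f_{\max}$ are its extreme values on $\mathscr C$. If $f_{\min}\ge0$, the Riesz–Fejér theorem gives $f=|g|^2$ with $g\in\mathbb C[z]$ of the same degree.

Let $\mathcal G_d$ be the set of polynomials in $\mathbb Z[i][z]$ of degree at most $d$. The *integral* sums of Hermitian squares (SOHS) are the elements of
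$$\Sigma_d=\Big\{\sum_{j=1}^r|s_j|^2:\ r\ge0,\ s_j\in\mathcal G_d\Big\},\qquad \Sigma=\bigcup_d\Sigma_d .$$
In signal processing terms, they are the total power responses of banks of finite impulse response (FIR) filters with Gaussian integer taps.

The algorithms of [12] take a positive $f\in\mathscr H(\mathbb Z)[z]$ and return an exact certificate with denominators. Sometimes these can be avoided. The example in [12, §3] receives a certificate involving $\sqrt2/57$, but it also satisfies
$$5+(1+i)z^{-1}+(1-i)z=|1+(1-i)z|^2+|1+i|^2 .$$

On the other hand, $3+z+z^{-1}+z^2+z^{-2}$ has minimum $3/4$ and is not in $\Sigma$. Indeed, its constant term would equal $\sum\|s_j\|_2^2$, which forces a single square with three consecutive unit coefficients. The coefficient of $z$ would then be a sum of two units, and such a sum is never $1$.

We therefore ask: *how large must $f_{\min}$ be to guarantee a certificate without denominators?*

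**Our contribution.** We determine the answer up to a constant factor whenever the ratio $f_{\max}/f_{\min}$ is bounded by a given $\kappa$ between $2$ and $2^d$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge3$ and $\kappa\ge2$, and let $f\in\mathscr H(\mathbb Z)[z]$ have degree at most $d$. If*
$$f_{\max}\le\kappa f_{\min}\qquad\text{and}\qquad f_{\min}\ge C\,d\log(\kappa\log d),$$
*then $f\in\Sigma_d$.*

Both terms, $d\log\kappa$ and $d\log\log d$, are necessary.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $d$.*

*(a) Some $f\in\mathscr H(\mathbb Z)[z]$ of degree at most $d$ satisfies $f_{\max}\le2f_{\min}$ and $f_{\min}\ge c\,d\log\log d$, but $f\notin\Sigma$.*

*(b) For every $2\le\kappa\le2^d$, some $f\in\mathscr H(\mathbb Z)[z]$ of degree at most $d$ satisfies $f_{\max}\le\kappa f_{\min}$ and $f_{\min}\ge c\,d\log(\kappa\log d)$, but $f\notin\Sigma_d$.*

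The range of $\kappa$ in (b) cannot be extended much, because the threshold stays bounded as $\kappa\to\infty$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge2$, every $f\in\mathscr H(\mathbb Z)[z]$ of degree at most $d$ with $f_{\min}\ge C\,d^2\log d$ lies in $\Sigma_d$.*

Theorem 2(b) with $\kappa=2^d$ shows that this is optimal up to the factor $\log d$. All three theorems are existence statements, and we make no claim about running times.

**Related works.** Rational certificates are obtained by perturbation and compensation in [5, 11, 12], and by rounding and projection in [14]. Bender, di Dio and Tsigaridas [4] obtain weighted sums of squares with coefficients of bitsize $\widetilde O(d\tau)$ for real univariate inputs of bitsize $\tau$. Davis and Papp [7] bound the size of dual certificates. These works control the size of a certificate and do not address its integrality.

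The compensation step of [12] absorbs a remainder $u$ at a cost of order $\sum|u_k|$. If one rounds a spectral factor to Gaussian integers by Lemma 5 below, this sum is $O(d\sqrt{f_{\max}})$. That route gives the sufficient condition $f_{\min}\ge C\kappa d^2$, to be compared with Theorem 1.

The closest arithmetic work concerns Mordell's problem [13] of writing integral quadratic forms as sums of squares of integral linear forms; see also [6]. Beli, Chan, Icaza and Liu [3] show that a minimum of size $e^{O(\sqrt n)}$ suffices for forms in $n$ variables, including Hermitian forms over $\mathbb Z[i]$. Applied to a rounded Gram matrix, this gives Theorem 3 with $e^{O(\sqrt d)}$ in place of $d^2\log d$. We know of no earlier version of Theorem 1 or Theorem 2.

Several of our tools are borrowed. We round polynomials by the discrepancy methods of [17, 9], which are also used for flat polynomials in [2]. The grouping of equal blocks of digits in Lemma 10 goes back to Lupanov [10]. Theorem 2(a) uses an estimate of Rudelson and Vershynin [16]. Section 5 uses reduced bases, as [3] does, and a randomized form of Babai's nearest plane method [1, 8].

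## 2 Auxiliary results

The first lemma collects Bernstein's inequality and the bound on the Lebesgue constant of equidistant nodes [18]. The vector-valued statements follow from the scalar ones by pairing with a unit vector.

**Lemma 4.** *Let $\mathbf p$ be a polynomial of degree at most $d\ge1$ with coefficients in $\mathbb C^r$, and put $\|\mathbf p\|_\infty=\max_{\zeta\in\mathscr C}\|\mathbf p(\zeta)\|$.*

*(a) $\|\mathbf p(e^{i\theta})-\mathbf p(e^{i\theta'})\|\le d\,|\theta-\theta'|\,\|\mathbf p\|_\infty$. Consequently $\|\mathbf p\|_\infty\le2\max_{\zeta^{8d}=1}\|\mathbf p(\zeta)\|$.*

*(b) If $d\ge2$ and $\deg\mathbf p<d$, then $\|\mathbf p\|_\infty\le C\log d\,\max_{\zeta^d=-1}\|\mathbf p(\zeta)\|$.*

**Lemma 5.** *For every $g\in\mathbb C[z]$ of degree less than $n$ there is $s\in\mathcal G_{n-1}$ with $\|s-g\|_\infty\le C\sqrt n$ and with $s_k=g_k$ whenever $g_k\in\mathbb Z[i]$.*

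We call such an $s$ a *rounding* of $g$.

*Proof.* Spencer's theorem [17] states that, given $M$ linear forms in at most $M$ variables with coefficients in $[-1,1]$, some vector of signs makes all of them at most $C\sqrt M$ in absolute value.

We may assume that $g$ has real coefficients. After moving the non-integer ones by at most $1/n$, we may assume that all lie in $2^{-m}\mathbb Z$ for some $m\ge1$. Take one variable for each coefficient outside $2^{1-m}\mathbb Z$. Apply Spencer's theorem to the real and imaginary parts of the evaluations at the $8n$-th roots of unity.

Adding $2^{-m}$ times the resulting signs puts all coefficients in $2^{1-m}\mathbb Z$. By Lemma 4(a), it moves the polynomial by at most $C2^{-m}\sqrt n$. Repeat until $m=0$ and sum the errors. ∎

Call a complex random variable *$v$-subgaussian* if both its real and imaginary parts $Y$ satisfy $\mathbb Ee^{tY}\le e^{vt^2/2}$ for all real $t$. By Hoeffding's lemma, a sum of martingale differences with moduli at most $c_k$ is $\sum c_k^2$-subgaussian.

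**Lemma 6.** *Suppose that each $X_j$ in a finite sequence is $v_j$-subgaussian conditionally on the past, where $v_j\le v$ and $\sum v_j\le V$. Then, for $t>0$,*
$$\Pr\Big[\sum_j|X_j|^2>4V+8vt\Big]\le e^{-t}.$$
*In particular, a polynomial $p$ of degree at most $d\ge2$ with independent centered coefficients of modulus at most $H$ satisfies $\|p\|_\infty\le CH\sqrt{d\log d}$ with probability at least $1-1/d$.*

*Proof.* Let $\lambda=1/(8v)$, and let $\gamma$ be an independent standard Gaussian. For $Y=\operatorname{Re}X_j$ or $Y=\operatorname{Im}X_j$ we have, conditionally on the past,
$$\mathbb Ee^{2\lambda Y^2}=\mathbb Ee^{2\sqrt\lambda\,\gamma Y}\le(1-4\lambda v_j)^{-1/2}\le e^{4\lambda v_j}.$$
The Cauchy–Schwarz inequality gives the same bound for $\mathbb Ee^{\lambda|X_j|^2}$. Multiply these bounds and apply Markov's inequality. The last assertion follows from Lemma 4(a) and a union bound. ∎

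For a nonempty compact convex set $\mathcal K\subset\mathbb R^d$, put $\operatorname{wd}(\mathcal K)=\mathbb E\max_{x\in\mathcal K}\langle\gamma,x\rangle$, where $\gamma$ is a standard Gaussian vector.

**Lemma 7.** *The set $\mathcal K$ contains at most $\big(C(1+\operatorname{wd}(\mathcal K)/d)\big)^d$ integer points.*

*Proof.* Their number is at most the volume of $\mathcal K'=\mathcal K+[-\frac12,\frac12]^d$, and $\operatorname{wd}(\mathcal K')\le\operatorname{wd}(\mathcal K)+d$. By Urysohn's inequality [15, Ch. 1], this volume is at most that of the ball of radius $\operatorname{wd}(\mathcal K')/\mathbb E\|\gamma\|$. Finally, $\mathbb E\|\gamma\|\ge c\sqrt d$, and a ball of radius $R$ has volume at most $(CR/\sqrt d)^d$. ∎

The next statement is [16, Lemma 3.5], applied to the rows $x_l$ of the $M\times M$ Fourier matrix. Their entries have modulus $1$, and $\sum_lx_lx_l^*=MI$.

**Lemma 8.** *Let $2\le r\le M$, let $\zeta_1,\dots,\zeta_M$ be the $M$-th roots of unity, and let $\epsilon_l$ be independent uniform signs. Then*
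$$\mathbb E\sup_y\Big|\sum_l\epsilon_l|y(\zeta_l)|^2\Big|\le C\sqrt{rM}\,\log^2M,$$
*where $y$ ranges over the complex polynomials of degree less than $M$ with at most $r$ nonzero coefficients and $\|y\|_2\le1$.*

## 3 Construction based on digit expansions

### 3.1 Description

We set aside the constant $N=\lfloor f_{\min}\rfloor$ and approximate $f-N$ by an integral SOHS. The remainder $u$ must then be absorbed by $N$.

To do so, we write the high-frequency part of $u$ as $z^l\sum a_jb_j$, with Gaussian integer polynomials $a_j,b_j$, and use the identity
$$|a^\star+z^lb|^2=z^lab+(z^lab)^\star+|a|^2+|b|^2. \tag{1}$$
Subtracting these squares lowers the degree of the remainder by a constant factor, and we iterate.

The cost is governed by $\sum(|a_j|^2+|b_j|^2)$. The coefficients to be treated typically have about $\log d$ digits, and one product per digit position would cost $d\log d$. By grouping equal blocks of digits, we reduce the cost of the $j$-th position from the top to $O(d/j)$, once $j$ exceeds about $\log\log d$. The harmonic sum of these costs is the term $d\log\log d$.

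### 3.2 Proof of Theorem 1

**Lemma 9.** *Let $h\in\mathscr H[z]$ be non-negative on $\mathscr C$, of degree at most $d\ge1$. Some $\sigma\in\Sigma_d$ satisfies $\|h-\sigma\|_\infty\le Cd\log(2+\|h\|_\infty/d)$.*

*Proof.* Write $h=|g_0|^2$ with $\deg g_0\le d$. Given $g_k$, let $s_k=g_k/\sqrt2+e_k$ be a rounding of $g_k/\sqrt2$, and put $g_{k+1}=g_k/\sqrt2-e_k$. The parallelogram law gives $|s_k|^2+|g_{k+1}|^2=|g_k|^2+2|e_k|^2$. Hence
$$h-\sum_{k<m}|s_k|^2=|g_m|^2-2\sum_{k<m}|e_k|^2 .$$
Here $\|e_k\|_\infty\le C\sqrt d$ and $\|g_m\|_\infty\le2^{-m/2}\|g_0\|_\infty+C\sqrt d$. Take $m=\lceil\log_2(2+\|h\|_\infty/d)\rceil$. ∎

**Lemma 10.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, every $p\in\mathcal G_{n-1}$ can be written as $p=\sum_ja_jb_j$ with nonzero $a_j,b_j\in\mathbb Z[i][z]$, $\deg a_j+\deg b_j<n$, and*
$$\Big\|\sum_j\big(|a_j|^2+|b_j|^2\big)\Big\|_\infty\le C\Big(n\log\log n+\frac{\|p\|_\infty^2}{n}\Big).$$

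*Proof.* Put $Q=\lfloor\log_9n\rfloor$, $J=\lceil\log_3\log n\rceil$ and $P=Q-J$. For large $n$ we have $2\le J<Q$. We work in base $3$ with the nine digits $\mathcal D=\{-1,0,1\}+i\{-1,0,1\}$.

*Step 1: one position with random digits.* Fix $0\le k<P$, and put $j=Q-k$, $L=\lfloor j/2\rfloor$ and $m=\lceil n/L\rceil$. Let $\omega\in\mathcal G_{n-1}$ have independent uniform coefficients in $\mathcal D$. Cut it into blocks:
$$\omega=\sum_{0\le t<m}z^{tL}\pi_t,\qquad \deg\pi_t<L.$$
Fix a representative of each pair $\pm\pi$ of possible nonzero blocks, and write each nonzero $\pi_t$ as $\epsilon_t\rho_t$ with $\rho_t$ a representative. Condition on the blocks up to sign. The $\epsilon_t$ are then independent uniform signs.

Partition the indices of the nonzero blocks into groups $G$ of size at most $v=\lceil m/\log n\rceil$, on each of which $\rho_t$ has a constant value $\rho_G$. This needs at most $9^L+\log n\le2\cdot3^j$ groups. Then
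$$3^k\omega=\sum_Ga_Gb_G,\qquad a_G=3^k\rho_G,\qquad b_G=\sum_{t\in G}\epsilon_tz^{tL}.$$
If $t$ is the largest element of $G$, then $\deg a_G+\deg b_G=\deg(z^{tL}\pi_t)<n$.

We have $\|a_G\|_\infty^2\le2L^29^k\le j^29^{-j}n$. For $\zeta\in\mathscr C$, the variables $b_G(\zeta)$ are independent and $\#G$-subgaussian. Apply Lemma 6, with failure probability $n^{-2}$, at each $8n$-th root of unity, and then Lemma 4(a). Since $v\log n\le2m\le Cn/j$, with probability at least $1-8/n$ we obtain
$$\sum_G|a_G|^2\le2j^23^{-j}n,\qquad \sum_G|b_G|^2\le Cn/j\qquad\text{on }\mathscr C. \tag{2}$$

*Step 2: randomizing the low digits.* Let $w=\sum_{k<P}3^k\omega_k$, where the $\omega_k$ are independent copies of $\omega$. The sums $\sum_{k<P}3^k\delta_k$ with $\delta_k\in\mathcal D$ form a complete residue system of $\mathbb Z[i]$ modulo $3^P$. Therefore
$$p+w=3^Pq+w',\qquad w'=\sum_{k<P}3^k\omega'_k,$$
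where $q\in\mathcal G_{n-1}$ and each $\omega'_k$ has the same distribution as $\omega$.

Since $16P/n<1$, some outcome satisfies (2) for all $2P$ polynomials $\omega_k,\omega'_k$. Fix it. Summing over $J<j\le Q$, we write $w'-w$ as a sum of products $ab$ with
$$\sum|a|^2\le Cn,\qquad\sum|b|^2\le Cn\log\log n\qquad\text{on }\mathscr C.$$
By the Cauchy–Schwarz inequality, $\|3^Pq\|_\infty\le\|p\|_\infty+Cn\sqrt{\log\log n}$.

*Step 3: the high digits.* Put $q_0=q$, let $q_{l+1}$ be a rounding of $q_l/3$, and put $r_l=q_l-3q_{l+1}$. Then
$$3^Pq=\sum_{l<J}3^{P+l}\cdot r_l+3^Q\cdot q_J,$$
where $\|r_l\|_\infty\le C\sqrt n$ and $\|q_J\|_\infty\le3^{-Q}\|3^Pq\|_\infty+C\sqrt n$. We use these $J+1$ products as they stand. Since $n/9<9^Q\le n$, they contribute at most $C(Jn+n\log\log n+\|p\|_\infty^2/n)$. Finally, we discard all zero products. ∎

We can now state the compensation step. Put $\ell(d)=d\log\log(d+16)$, so that $\ell(d)\ge d$.

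**Proposition 11.** *If $u\in\mathscr H(\mathbb Z)[z]$ has degree at most $d$, then $N+u\in\Sigma_d$ for every integer $N\ge C(\|u\|_\infty+\ell(d))$.*

*Proof.* Let $\lambda_d(u)$ be the least integer $N\ge0$ with $N+u\in\Sigma_d$. All larger integers also work, since $1\in\Sigma_d$. The squares $|1+\epsilon z^k|^2$ with $\epsilon\in\{\pm1,\pm i\}$ show that $\lambda_d(u)\le(4d+1)\|u\|_\infty$.

Put $d_1=\max(8,2n_0)$ and $A=4d_1+1$. We prove by induction that
$$\lambda_d(u)\le A\|u\|_\infty+B\ell(d)$$
for a suitable absolute constant $B$. This is clear for $d\le d_1$, so let $d>d_1$.

Put $\Lambda=\log(2+\|u\|_\infty/d)$. By Lemma 9,
$$u+\lceil\|u\|_\infty\rceil=\sigma+u',\qquad\sigma\in\Sigma_d,\qquad\|u'\|_\infty\le Cd\Lambda .$$

Let $l=\lfloor d/3\rfloor$, so that $l\ge d/4$. Multiply the coefficient of $z^k$ in $u'$ by
$$\varphi(k)=\sum_{j=2}^4\max\big(0,\,1-|k-jl|/l\big).$$
This function vanishes for $k\le l$ and equals $1$ for $2l\le k\le d$. Each of its three terms acts by convolution with a modulated Fejér kernel of $L^1$ norm $1$. The result is therefore $z^l\tilde p$, with $\deg\tilde p\le d-l$ and $\|\tilde p\|_\infty\le3\|u'\|_\infty$.

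Let $p\in\mathcal G_{d-l}$ be a rounding of $\tilde p$. Then $\|p\|_\infty\le Cd\Lambda$, and $z^lp$ agrees with $u'$ in all exponents $k\ge2l$. Write $p=\sum a_jb_j$ by Lemma 10 with $n=d-l+1$, and put
$$s_j=z^{\deg a_j}(a_j^\star+z^lb_j)\in\mathcal G_d,\qquad u''=u'-\sum_j|s_j|^2 .$$
By (1), the degree of $u''$ is at most $\max(2l-1,d-l)=d-l\le3d/4$. Moreover,
$$\|u''\|_\infty\le C\big(d\Lambda^2+\ell(d)\big)\le\tfrac12\|u\|_\infty+C_1\ell(d)$$
for an absolute constant $C_1$. The induction hypothesis gives
$$\lambda_d(u)\le\|u\|_\infty+1+\lambda_{d-l}(u'')\le\big(1+\tfrac A2\big)\|u\|_\infty+\big(1+AC_1+\tfrac34B\big)\ell(d).$$
It suffices to take $B=4(1+AC_1)$. ∎

*Proof of Theorem 1.* Put $N=\lfloor f_{\min}\rfloor$ and $x=f_{\min}/d$. Lemma 9, applied to $f-N$, gives $f=\sigma+N+u$ with $\sigma\in\Sigma_d$, $u\in\mathscr H(\mathbb Z)[z]$ and $\|u\|_\infty\le Cd\log(2+\kappa x)$. By Proposition 11, we have $f\in\Sigma_d$ as soon as
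$$x\ge C\big(\log(2+\kappa x)+\log\log(d+16)\big).$$
This holds whenever $x$ is at least a sufficiently large constant times $\log(\kappa\log d)$. ∎

## 4 Obstructions based on counting

### 4.1 Description

Call $\|s\|_2^2$ the *mass* of $s$. In a decomposition $f=\sum|s_j|^2$, the total mass is the constant term of $f$.

For part (a) we cut the $s_j$ into pieces of length $O(d)$. Sparse pieces offer many choices per unit of mass, but their sums are confined to a small convex set. For most $f$, the leading digits of the coefficients must therefore be produced by denser pieces. We apply this observation at about $\log\log d$ scales and add the resulting inequalities.

For part (b) we take $f$ close to $|g|^2+N$, where $g$ has $d$ almost equally spaced zeros on $\mathscr C$. Every $s_j$ of degree at most $d$ is then close to a scalar multiple of $g$. When $N$ is small, there are too few such integer polynomials to account for all nearby choices of $g$.

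Throughout this section, $d$ is sufficiently large.

### 4.2 Proof of Theorem 2(a)

For $y\in\mathbb C[z]$, let $\Phi(y)\in\mathbb R^d$ list the real parts of the coefficients of $z,\dots,z^d$ in $|y|^2$. Let $Y=\mathcal G_{2d-1}\setminus\{0\}$.

*Step 1: cutting.* Let $u\in\mathbb Z^d$, and suppose that
$$f=N+\sum_{k=1}^du_k(z^k+z^{-k}) \tag{3}$$
lies in $\Sigma$. Write each polynomial $s$ of a decomposition as $\sum_{t\ge0}z^{td}x_t$ with $\deg x_t<d$. Exponents in non-adjacent blocks differ by more than $d$, so
$$\Phi(s)=\sum_{t\ge0}\big(\Phi(x_t+z^dx_{t+1})-\Phi(x_{t+1})\big).$$
This gives a representation
$$u=\sum_t\epsilon_t\Phi(y_t),\qquad\epsilon_t=\pm1,\quad y_t\in Y, \tag{4}$$
whose total mass $\sum\|y_t\|_2^2$ is at most $3N$. From now on we consider only representations of total mass at most $3d\log d$.

For $\log^{16}d\le K\le d/2$, call $y\in Y$ *$K$-light* if its mass is at most $d/K$, and *$K$-heavy* otherwise.

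*Step 2: the light terms.* Put $r=\lceil d/K\rceil$. Let $S$ be the set of complex polynomials $y$ of degree less than $2d$ with at most $r$ nonzero coefficients and $\|y\|_2\le1$. Let $\mathcal K$ be the convex hull of $\pm\Phi(S)$. The sum of the $K$-light terms of (4) is an integer point of $(3d\log d)\,\mathcal K$.

To bound the width of $\mathcal K$, let $M=4d$ and $\Psi(y)=(M^{-1/2}|y(\zeta_l)|^2)_{l\le M}$. By discrete Fourier inversion, $\Phi=U\Psi$ on $S$, for a real matrix $U$ of operator norm at most $1$. Thus $U^T\gamma$ becomes a standard Gaussian vector $\gamma'\in\mathbb R^M$ when a suitable independent centered Gaussian vector is added. Jensen's inequality gives
$$\operatorname{wd}(\mathcal K)\le\mathbb E\sup_{y\in S}|\langle\gamma',\Psi(y)\rangle| .$$
By the contraction principle, replacing $\gamma'$ by random signs loses at most the factor $\mathbb E\max_l|\gamma'_l|\le C\sqrt{\log M}$. Lemma 8 now yields $\operatorname{wd}(\mathcal K)\le C\sqrt r\log^3d$. By Lemma 7, the sum of the light terms takes at most
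$$\big(C\sqrt{d/K}\,\log^4d\big)^d \tag{5}$$
values.

*Step 3: the heavy terms.* For $y\in Y$ of mass $m$, put $\psi(y)=m\log(2+d/m)$. Such a $y$ is a vector of $\mathbb Z^{4d}$ with $\ell^1$ norm at most $m$. So the number of elements of mass $m$ is at most
$$2^m\binom{4d+m}{m}\le(2+d/m)^{Cm}.$$
Since $\psi(y)\ge m\log2$, some absolute constant $C_2\ge1$ satisfies $\sum_{y\in Y}e^{-C_2\psi(y)}\le1/4$.

The sum of $\exp(-C_2\sum_t\psi(y_t))$ over all finite sequences of pairs $(\epsilon_t,y_t)$ is then at most $2$. Hence at most $2K^{d/8}$ such sequences satisfy
$$\sum_t\psi(y_t)\le\frac{d\log K}{8C_2}. \tag{6}$$

Call $u$ *$K$-exceptional* if it has a representation (4) whose $K$-heavy terms satisfy (6). Choose $u$ uniformly in $\{-H,\dots,H\}^d$, where $H=\lfloor\sqrt d/\log d\rfloor$. By (5), the probability that $u$ is $K$-exceptional is at most
$$2\big(CK^{-3/8}\log^5d\big)^d\le2^{-d}.$$

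*Step 4: summing over the scales.* Put $K_\nu=\exp(2^\nu)$, and let $I$ be the set of integers $\nu$ with $\log^{16}d\le K_\nu\le d/2$. Then $\log\log d\le\#I\le d$. By Step 3 and Lemma 6, we can fix $u$ that is not $K_\nu$-exceptional for any $\nu\in I$ and satisfies $\|\sum u_k(z^k+z^{-k})\|_\infty\le d$.

Suppose that (3) lies in $\Sigma$ for some $N\le d\log d$, and take the representation from Step 1. For every $\nu\in I$,
$$2^{-\nu}\sum_{y_t\ K_\nu\text{-heavy}}\psi(y_t)>\frac d{8C_2}.$$
Add these inequalities. Consider a term of mass $m$ that occurs in one of them, and let $\nu_0\in I$ be the least index at which it is heavy. Then $d/m<K_{\nu_0}$, so its value of $\psi$ is at most $2^{\nu_0+1}m$. Its total contribution is therefore at most
$$2^{\nu_0+1}m\sum_{\nu\ge\nu_0}2^{-\nu}=4m.$$
The total mass is at most $3N$, so $12N\ge d\log\log d/(8C_2)$.

Consequently, for $N=\lfloor d\log\log d/(100C_2)\rfloor$ the polynomial (3) is not in $\Sigma$. Since $N\ge3d$, its values on $\mathscr C$ lie in $[2N/3,4N/3]$. ∎

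### 4.3 Proof of Theorem 2(b)

Part (a) settles the case $\kappa\le\log^{32}d$. Assume that $\log^{32}d<\kappa\le2^d$. It suffices to obtain $f_{\min}\ge c\,d\log\kappa$. Put
$$q=\lfloor(d-1)/2\rfloor,\qquad W=\kappa^{1/4},\qquad T=W\sqrt d\,\log^2d,\qquad N=\lceil\eta\,d\log\kappa\rceil .$$
The absolute constant $0<\eta<1$ is chosen at the end, and the constants below do not depend on it. For large $d$ we have $2d+1\le N\le T^2$.

For $w\in[-W,W]^q$, let
$$v_w=\sum_{k=1}^qw_k(z^k+z^{d-k}),\qquad g_w=T(1+z^d)+v_w .$$
Define $f_w\in\mathscr H(\mathbb Z)[z]$ by replacing the coefficients of $|g_w|^2+N$, symmetrically, by nearest integers. On $\mathscr C$,
$$N/2\le f_w-|g_w|^2\le2N. \tag{7}$$

*Step 1: typical parameters.* Put $\varrho=(\log d)^{-5/4}$. For a small absolute constant $\delta>0$, call $w$ *typical* if it has the following three properties.

1. $\|v_w\|_\infty\le\varrho T$.
2. $\sum_kw_k^2\ge qW^2/4$.
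3. $\|s-tg_w\|_2^2\ge\delta^2q/2$ for all $s\in\mathcal G_d$ and all $t\in T^{-1}\mathbb Z[i]$ with $1/(2W)\le|t|\le4$.

For uniformly random $w$, properties 1 and 2 hold with probability tending to $1$, by Lemma 6 and the law of large numbers.

For property 3, fix $t$. Its real or imaginary part, say $t'$, satisfies $|t'|\ge1/(4W)$. The numbers $t'w_k$ are independent and uniform on an interval of length at least $1/2$, so each is within $\delta$ of an integer with probability at most $4\delta$. If property 3 fails for $t$, this happens for at least $q/2$ indices, an event of probability at most $2^q(4\delta)^{q/2}$. There are at most $CT^2\le e^d$ values of $t$, so a union bound applies when $\delta$ is small enough.

Thus at least half of $[-W,W]^q$ is typical. Tile this cube by congruent cubes with side between $1/2$ and $1$. In one of them, say $B$, the typical points have volume at least $2^{-q-1}$.

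For typical $w$, (7) shows that $f_w$ has minimum at least $N/2$ and maximum at most $11T^2\le\kappa N/2$. It remains to find a typical $w$ with $f_w\notin\Sigma_d$. Suppose instead that each typical $w\in B$ has a decomposition $f_w=\sum|s_j|^2$ with $s_j\in\mathcal G_d$.

*Step 2: the squares are close to multiples of $g_w$.* Write
$$s_j=t_jg_w+e_j,\qquad\deg e_j<d .$$
Then $Tt_j$ is the coefficient of $z^d$ in $s_j$. Hence $t_j\in T^{-1}\mathbb Z[i]$, and $|t_j|\le4$ because $\|s_j\|_2^2\le11T^2$.

The function $e^{-id\theta/2}g_w(e^{i\theta})$ is real and differs from $2T\cos(d\theta/2)$ by at most $\varrho T$. It therefore has a zero within $2\varrho/d$ of each $\theta_k=(2k+1)\pi/d$. At such a zero, the vector $\mathbf e=(e_j)_j$ has norm at most $\sqrt{2N}$, by (7).

Let $E=\max_k\|\mathbf e(e^{i\theta_k})\|$. Lemma 4 gives
$$E\le\sqrt{2N}+2\varrho\|\mathbf e\|_\infty\le\sqrt{2N}+C\varrho\log d\cdot E,$$
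so $E\le2\sqrt N$. The discrete Parseval identity and Lemma 4(b) now give
$$\sum_j\|e_j\|_2^2\le4N,\qquad\Big\|\sum_j|e_j|^2\Big\|_\infty\le CN\log^2d. \tag{8}$$

Call $s_j$ *large* if $|t_j|\ge1/(2W)$, and *small* otherwise. For small $s_j$, the Gaussian integer nearest to $t_jw_k$ is $0$. Property 2 then gives $\|e_j\|_2^2\ge|t_j|^2qW^2/4$. By (8),
$$\sum_{\text{small}}|t_j|^2T^2\le CN\log^4d.$$
Combining this with $\|g_w\|_\infty\le3T$, (7) and (8), we obtain
$$\Big\|\,|g_w|^2-\sum_{\text{large}}|s_j|^2\Big\|_\infty\le CN\log^4d. \tag{9}$$

*Step 3: there are few lists of large squares.* By property 3 and (8), the number $r$ of large $s_j$ is at most $CN/d$. For each $r$ there are at most $e^{dr}$ choices of their $t_j$.

Fix a point $w^0\in B$. Since $\|g_w-g_{w^0}\|_2^2\le d$,
$$\sum_{\text{large}}\|s_j-t_jg_{w^0}\|_2^2\le8N+32rd\le CN .$$
Given the $t_j$, the list of large $s_j$ is thus an integer point in a fixed ball of squared radius $CN$, in dimension $2r(d+1)\le CN$.

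A ball of radius $R$ in $\mathbb R^D$ contains at most $3^De^{R^2}$ integer points, because $\sum_{k\in\mathbb Z}e^{-(k-a)^2}<3$ for all real $a$. Hence at most $e^{C_3N}$ lists occur as $w$ ranges over the typical points of $B$, for an absolute constant $C_3\ge1$.

*Step 4: each list serves few parameters.* Suppose that typical $w,w'\in B$ have the same list. Since $g_w^\star=z^{-d}g_w$,
$$z^d\big(|g_w|^2-|g_{w'}|^2\big)=(v_w-v_{w'})\big(2T(1+z^d)+v_w+v_{w'}\big).$$
On polynomials of degree less than $d$, multiplication by $1+z^d$ multiplies $\|\cdot\|_2$ by $\sqrt2$. By property 1, the right side therefore has $\|\cdot\|_2$-norm at least $T\|w-w'\|$. Then (9) gives
$$\|w-w'\|\le\frac{CN\log^4d}{T}\le\frac{C\sqrt d\,\log\kappa\,\log^2d}{W}.$$
So the parameters with a given list lie in a ball of volume at most
$$\big(C\log\kappa\,\log^2d/W\big)^q\le\kappa^{-q/8}.$$

Steps 1, 3 and 4 give $2^{-q-1}\le e^{C_3N}\kappa^{-q/8}$. For $\eta=1/(100C_3)$, the right side is at most $\kappa^{d/50-d/24}<2^{-d}$. This is a contradiction. ∎

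## 5 Construction based on Gram matrices

### 5.1 Description

Put $n=d+1$ and identify polynomials of degree at most $d$ with vectors in $\mathbb C^n$. We view $\mathbb C^k$ as the span of the first $k$ coordinates, and ${}^*$ denotes conjugate transposition. A Hermitian matrix $A$ is a *Gram matrix* of $f$ if $f=\sum A_{kl}z^{k-l}$. We seek one that is a sum of matrices $ss^*$ with $s\in\mathbb Z[i]^n$.

Write $f-f_{\min}=|g|^2$. The Gram matrix $gg^*+(f_{\min}/n)I$ has a Gaussian integer sum along each diagonal. On the main diagonal and each lower one, replace the partial sums by nearest Gaussian integers and take successive differences. Complete by Hermitian symmetry. Each entry changes by at most $\sqrt2$, so we obtain a Gram matrix $A$ of $f$ with entries in $\mathbb Z[i]$ and
$$A\succeq\mu I,\qquad\mu=f_{\min}/n-\sqrt2\,n .$$
Under the hypothesis of Theorem 3, $\mu/(n\log n)$ exceeds any absolute constant we wish.

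Equip $\mathbb C^n$ with the inner product $\langle x,y\rangle=y^*A^{-1}x$. Choose a Hermite–Korkine–Zolotarev basis $b_1,\dots,b_n$ of $\mathbb Z[i]^n$ (see [3, Prop. 2.3]). Thus each Gram–Schmidt vector $\tilde b_k$ is a shortest nonzero vector in the projection of the lattice orthogonally to $b_1,\dots,b_{k-1}$. Let $\beta_k$ be its length.

The lattice is generated by vectors of length at most $\beta=\mu^{-1/2}<1$. This fact and Minkowski's theorem give, respectively,
$$\beta_k\le\beta,\qquad\sum_{l\ge k}\log(1/\beta_l)\le n\log\big(\sqrt{2n}/\beta_k\big). \tag{10}$$
Being a sum of integral matrices $ss^*$ is invariant under unimodular changes of coordinates. We may therefore take $b_1,\dots,b_n$ to be the standard basis, and from now on we use only (10).

Start with $A'=A$. For $k=n,\dots,1$, perform the following *stage*, at whose start $A'$ is supported on the first $k$ rows and columns. Let $h$ denote the current $k$-th column of $A'$, and let $a=A'_{kk}\in\mathbb Z$.

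1. If $a\le0$, stop with failure.
2. While $a\ge2$, put $m=\lfloor\sqrt{a/2}\rfloor$, choose $s=(m/a)h+e\in\mathbb Z[i]^k$ with $e\in\mathbb C^{k-1}$, and subtract $ss^*$ from $A'$.
3. When $a=1$, subtract $hh^*$ from $A'$. This clears row and column $k$.

The vector $e$ is chosen at random. Begin with $mb_k-(m/a)h$. For $l=k-1,\dots,1$, add a Gaussian integer multiple of $b_l$ so that the coordinate along $\tilde b_l$ has conditional mean zero and modulus at most $\sqrt2$. Unbiased rounding of the real and imaginary parts achieves this, and later additions do not change that coordinate.

If the procedure does not fail, it ends with $A'=0$ and gives the required decomposition.

### 5.2 Proof of Theorem 3

*Number of iterations.* One pass through the loop replaces $h$ and $a$ by $h'=h-ms$ and $a'=a-m^2$, where $a/2\le a'\le7a/8$.

The vector $y=A^{-1}\tilde b_k/\beta_k^2$ has first $k$ coordinates $(0,\dots,0,1)$. Since $A'\preceq A$, we get $a=y^*A'y\le y^*Ay=\beta_k^{-2}$. Stage $k$ therefore makes at most $16\log(1/\beta_k)$ passes. We pad unused passes, including those after a failure, with $e=0$.

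*A criterion for success.* Direct expansion gives
$$ss^*+\frac{h'h'^*}{a'}=\frac{hh^*}{a}+\frac a{a'}\,ee^* .$$
Let $\mathcal E$ be the sum of the terms $(a/a')ee^*$ produced so far. By telescoping, at the start of stage $k$,
$$A-\mathcal E=A'+\sum_{l>k}\frac{h_lh_l^*}{a_l},$$
where $h_l\in\mathbb C^l$ is the initial column of stage $l$ and $a_l>0$ is its $l$-th entry.

By triangularity, some vector $y$ has first $k$ coordinates $(0,\dots,0,1)$ and satisfies $h_l^*y=0$ for all $l>k$. Then $a=y^*(A-\mathcal E)y$. So the procedure cannot fail while $\mathcal E\prec A$. Since $a/a'\le2$, it is enough to show that, with positive probability,
$$\sum_e|\langle e,x\rangle|^2<\tfrac12\qquad\text{whenever }\langle x,x\rangle=1, \tag{11}$$
where the sum runs over all passes.

*Size of the errors.* Fix such an $x$, with coordinates $x_l$ in the orthonormal basis $\tilde b_l/\beta_l$. In stage $k$, the variable $\langle e,x\rangle$ is conditionally subgaussian with parameter $2\sum_{l<k}\beta_l^2|x_l|^2\le2\beta^2$. By (10), the sum of these parameters over all passes is at most
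$$32\sum_l|x_l|^2\beta_l^2\sum_{k>l}\log(1/\beta_k)\le32\,n\beta^2\log\big(\sqrt{2n}/\beta\big)=:V.$$
Here we used that $t^2\log(\sqrt{2n}/t)$ increases on $(0,1]$.

The unit sphere has a $\frac14$-net of size at most $9^{2n}<e^{5n}$. Apply Lemma 6 with $t=5n$ at each point of the net. With positive probability, every unit vector $x$ then satisfies
$$\sum_e|\langle e,x\rangle|^2\le\tfrac{16}9\big(4V+80n\beta^2\big)\le\frac{Cn\log(n\mu)}{\mu}.$$
This gives (11) when $\mu/(n\log n)$ is large enough. ∎

## 6 Applications

### 6.1 The threshold in terms of bitsize

As in [12], let $\tau$ bound the bitsize of the real and imaginary parts of the coefficients of $f$.

**Corollary 12.** *Let $d$ be sufficiently large and let $\tau$ be an integer with $2\log_2d\le\tau\le d$. Every $f\in\mathscr H(\mathbb Z)[z]$ of degree at most $d$ and bitsize at most $\tau$ with $f_{\min}\ge Cd\tau$ lies in $\Sigma_d$. The statement becomes false if $C$ is replaced by a small enough absolute constant.*

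*Proof.* If $f_{\min}\ge d$, then $f_{\max}\le2^{\tau+3}f_{\min}$, so Theorem 1 gives the first assertion. For the second, take $f$ from Theorem 2(b) with $\kappa=2^{\tau/4}$. It has $f_{\min}\ge cd\tau$, while Theorem 1 forces $f_{\min}\le Cd\tau$. Its coefficients have modulus at most $f_{\max}\le C\tau2^{3\tau/4}<2^\tau$. ∎

### 6.2 Completion of an integer FIR filter

Filters $s_0,\dots,s_r$ are *power complementary with gain $N$* if $\sum|s_j|^2=N$. Necessarily $N\ge\|s_0\|_\infty^2$.

**Corollary 13.** *Let $d\ge3$ and $s_0\in\mathcal G_d$, and let $N$ be an integer such that*
$$N\ge\max\big(2\|s_0\|_\infty^2,\ Cd\log\log d\big)\qquad\text{or}\qquad N\ge\|s_0\|_\infty^2+Cd^2\log d .$$
*Then $s_0$ belongs to a power complementary bank with gain $N$ whose filters all lie in $\mathcal G_d$.*

*Proof.* Apply Theorem 1 with $\kappa=2$, or Theorem 3, to $N-|s_0|^2$. ∎

## 7 Conclusion and discussion

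For large $d$ and $2\le\kappa\le2^d$, the minimum needed to guarantee an integral SOHS decomposition of degree at most $d$ has exact order $d\log(\kappa\log d)$. We have not optimized the constants, and the lower bounds take effect only for very large $d$.

Two questions remain open. For $\kappa>2^d$, our bounds $cd^2$ and $Cd^2\log d$ differ by a logarithm. Also, the proof that the term $d\log\kappa$ is necessary uses the restriction $\deg s_j\le d$. We do not know whether, with squares of unrestricted degree, a minimum of order $d\log\log d$ suffices for every $\kappa$.
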